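# Spurious Free Energy Minima of Simplified Generalized Belief Propagation on the Cubic Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified generalized belief propagation (SGBP) equations of Wang and Zhou locate stationary points of a Kikuchi free energy. On the cubic lattice their maximal regions are cubes of even side $n$, and $n=2$ is Kikuchi's cube approximation. A large number of minima of such a free energy is usually read as broken ergodicity, and the lowest minimum is read as the equilibrium state.

In this work we show that both readings fail on periodic cubic lattices whose side is a multiple of $n$ and at least $2n$. For arbitrary couplings, fields and temperature, the $n=2$ free energy of $N$ spins has at least $2^{3N/2-3}$ strict local minima, more than there are spin configurations. These minima have some vanishing cluster probabilities, and all of them solve the SGBP equations. For the uniform Ising model with $n=2$ we compute the global minimum exactly. It is the free energy of a one-dimensional chain with tripled coupling, and it has no phase transition. For the zero-field ferromagnet at any finite non-critical temperature, the error per spin of the global minimum has order exactly $1/n$ for large $n$. For the $\pm1$ Edwards-Anderson model with $n=2$ and $0<\beta\le 0.1$, with high probability exponentially many minima lie extensively below the true free energy.

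## 1. Introduction

The cluster variation method replaces the entropy of a lattice system by a signed sum of cluster entropies and minimizes the resulting free energy [1, 2]. Its standard form on the cubic lattice is the cube approximation, which appears already in Kikuchi's paper of 1951. The interior stationary points of such free energies are the fixed points of generalized belief propagation (GBP) [3]. Wang and Zhou [4] simplified the GBP equations and applied them to a region graph $R^{n=2}_{3D}$ formed by cubes, surfaces, rods and vertices. They found the Ising transition at $\beta\approx0.2183$, close to the Monte Carlo value $0.2217$. For the Edwards-Anderson (EA) model they proposed to enlarge the cube side $n$ and to include ergodicity breaking in the equations.

In mean-field theory, ergodicity breaking is treated by summing over the minima of a free energy functional [5]. Such a theory was built on the extremal points of the two-dimensional Kikuchi free energy in [6], and two-dimensional GBP fixed points were related to metastable states in [7]. Before this is done on $R^n_{3D}$, two questions need an answer. (a) How many minima does the free energy have when the spin system is not glassy at all? (b) Is the solution found by message passing the lowest one?

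The Kikuchi free energy is known to be non-convex in general [2]. For fully connected models with all triplets as clusters, its minimum can be wrong even without interactions [3, 8]. The evidence on lattices has been much more favourable. Schlijper proved that a two-dimensional hierarchy of minima converges to the exact free energy [9]. Pretti proved that Kikuchi's natural iteration decreases the free energy of the cube approximation [10]. Recent computations with larger clusters are very accurate [11]. Solutions with vanishing probabilities have been described inside the low-temperature coexistence region [11, 12]. As far as we know, neither question has been answered for the cube approximation.

In this work we construct exponentially many strict local minima on $R^n_{3D}$ for every nearest-neighbour energy function and every temperature (Result 1). For the uniform Ising model with $n=2$, one of them is the global minimum. At zero field,

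$$\min F_K=-\frac N\beta\ln\,[2\cosh(3\beta J)] . \tag{1}$$

When $\beta J\neq0$, no solution with strictly positive probabilities attains this value (Result 2). In particular the familiar paramagnetic and ferromagnetic solutions do not. We then show that large cubes leave an error of surface order in the non-critical zero-field ferromagnet (Result 3). Finally we show that the high-temperature EA model has exponentially many minima below its true free energy (Result 4).

Section 2 fixes the notation. Section 3 gives a criterion for a boundary point to be a local minimum, and section 4 constructs many such points. The Ising and EA models are treated in section 5, and section 6 concludes.

## 2. The model system

### 2.1. Energy and region graph

We consider $N=L^3$ spins $x_i=\pm1$ on a periodic cubic lattice, with energy

$$H(\underline x)=-\sum_i h_ix_i-\sum_{(i,j)}J_{ij}x_ix_j , \tag{2}$$

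partition function $Z$ and free energy $F=-\beta^{-1}\ln Z$.

Let $n=2k$. Throughout the paper $L/k$ is an even integer, at least $4$. The lattice is divided into $V=N/k^3$ blocks of side $k$, each with $q=2^{k^3}$ configurations. The blocks are called even or odd in checkerboard fashion. The region graph $R^n_{3D}$ has four types of regions:

| region | blocks | number | counting number |
|---|---|---|---|
| cube $C$ | $2\times2\times2$ | $V$ | $+1$ |
| surface $s$ | $2\times2\times1$ | $3V$ | $-1$ |
| rod $r$ | $2\times1\times1$ | $3V$ | $+1$ |
| block $v$ | $1\times1\times1$ | $V$ | $-1$ |

There is an edge $\mu\to\nu$ when $\nu$ is one half of $\mu$. For $n=2$ this is the three-dimensional region graph of [4]. Larger $n$ follows the way regions are enlarged there in two dimensions. If $H_\alpha$ is the energy inside region $\alpha$ and $c_\alpha$ its counting number, then $\sum_\alpha c_\alpha H_\alpha=H$.

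### 2.2. The Kikuchi free energy

A family of beliefs $b$ assigns a probability distribution $b_\alpha$ to each region, such that $b_\nu$ is the marginal of $b_\mu$ on every edge $\mu\to\nu$. These families form a polytope $\mathcal P$. With $S$ denoting Shannon entropy, the Kikuchi free energy $F_K$ is defined by

$$\Phi(b)\equiv-\beta F_K(b)=\sum_\alpha c_\alpha\big[S(b_\alpha)-\beta\langle H_\alpha\rangle_{b_\alpha}\big]. \tag{3}$$

We call a strict local maximum of $\Phi$ on $\mathcal P$ a *state*. For $\beta>0$ this is a strict local minimum of $F_K$, and the definition also covers $\beta=0$.

For a given cube, let $\bar S_3$ be its entropy. Let $\bar S_2$, $\bar S_1$ and $\bar S_0$ be the mean entropies of its 6 surfaces, 12 rods and 8 blocks. These regions are shared by 2, 4 and 8 cubes respectively, so

$$\sum_\alpha c_\alpha S(b_\alpha)=\sum_C\big(\bar S_3-3\bar S_2+3\bar S_1-\bar S_0\big). \tag{4}$$

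### 2.3. The SGBP equations

Each edge carries a message $m_{\mu\to\nu}(\underline x_\nu)$. Let $I_\alpha$ consist of $\alpha$ and its descendants, and let $B_\alpha$ consist of the regions outside $I_\alpha$ that have a child in $I_\alpha$. In SGBP [4], region $\alpha$ receives $m_{\mu\to\nu}$ if $\mu\in B_\alpha$, $\nu\in I_\alpha$, and no ancestor of $\mu$ belongs to $B_\alpha$.

Let $\bar\mu$ be the parent of $\nu$ on the side opposite to $\mu$. The receivers of $m_{\mu\to\nu}$ are exactly $\nu$ and $\bar\mu$. Indeed, any other region $\alpha$ that contains $\nu$ but not $\mu$ extends $\nu$ along a further axis. The same extension of $\mu$ is then an ancestor of $\mu$ lying in $B_\alpha$. On the other hand, no ancestor of $\mu$ has a child in $I_\nu$ or $I_{\bar\mu}$.

Writing $M_{\mu\nu}\equiv m_{\bar\mu\to\nu}$, the region weights are therefore

$$\tilde\omega_\alpha=\frac1{\tilde z_\alpha}\,e^{-\beta H_\alpha}\prod_{\mu\to\alpha}M_{\mu\alpha}\prod_{\alpha\to\nu}M_{\alpha\nu}. \tag{5}$$

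The SGBP equations require $\tilde\omega_\nu$ to be the marginal of $\tilde\omega_\mu$. After the common factor $e^{-\beta H_\nu}M_{\mu\nu}$ is removed, they read

$$m_{\mu\to\nu}\prod_{\substack{\eta\to\nu\\ \eta\ne\mu,\bar\mu}}M_{\eta\nu}\prod_{\nu\to\tau}M_{\nu\tau}\ \propto\sum_{\underline x_\mu\setminus\underline x_\nu}e^{-\beta(H_\mu-H_\nu)}\prod_{\eta\to\mu}M_{\eta\mu}\prod_{\substack{\mu\to\tau\\ \tau\ne\nu}}M_{\mu\tau}. \tag{6}$$

To update $m_{\mu\to\nu}$ one divides only by messages sent to rods and blocks. We call a non-negative solution *regular* if these messages are strictly positive and all normalization constants are non-zero. The update map is analytic near a regular solution, so no ambiguity of the type $0/0$ arises there.

At a regular solution the SGBP free energy $\tilde F_0=-\beta^{-1}\sum_\alpha c_\alpha\ln\tilde z_\alpha$ equals $F_K(\tilde\omega)$. To see this, average the logarithm of (5) and sum with weights $c_\alpha$. Each term $\langle\ln M_{\mu\nu}\rangle$ has the coefficient $c_\mu+c_\nu=0$.

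## 3. Locked beliefs

Let us call $b^*\in\mathcal P$ *locked* if

1. every rod belief is strictly positive, and
2. every configuration of a cube that has probability zero also has probability zero on at least three of the six surfaces.

The second condition resembles the minimum distance condition on the component codes of a Tanner code [13].

Suppose that $b^*$ is locked, and that it is a strict local maximum of $\Phi$ among the beliefs with the same supports. We examine what happens when the forbidden configurations receive a little weight.

For $b$ near $b^*$, let $\epsilon_\alpha$ be the mass that $b_\alpha$ puts on the zeros of $b^*_\alpha$, and let $\epsilon=\sum_C\epsilon_C$. Each surface lies in two cubes, so the second condition gives

$$\sum_s\epsilon_s\ \ge\ \tfrac32\,\epsilon. \tag{7}$$

The linear function $\epsilon$ vanishes on a face $\mathcal P^*$ of $\mathcal P$. It is bounded below by a positive constant on the finitely many vertices of $\mathcal P$ outside this face. Writing $b$ as a convex combination of vertices, we find $b^\circ\in\mathcal P^*$ with $b-b^\circ=O(\epsilon)$. Since $b^\circ$ is close to $b^*$, it has the same supports, and $\Phi(b^\circ)\le\Phi(b^*)$. The constants in this argument may depend on the system, but not on $b$.

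Assume $\epsilon>0$. In passing from $b^\circ$ to $b$, the energy and the entropy terms of the allowed configurations change by $O(\epsilon)$. A forbidden configuration has probability $p\le\epsilon$, so $-p\ln p=p\ln(1/\epsilon)+O(\epsilon)$. Only cubes and surfaces have forbidden configurations. Hence

$$\Phi(b)=\Phi(b^\circ)+\Big(\epsilon-\sum_s\epsilon_s\Big)\ln\frac1\epsilon+O(\epsilon)\ \le\ \Phi(b^*)-\frac\epsilon2\ln\frac1\epsilon+O(\epsilon). \tag{8}$$

The right-hand side is below $\Phi(b^*)$ for small $\epsilon>0$. The case $\epsilon=0$ is covered by our assumption. Therefore $b^*$ is a state.

Next we construct messages. We identify each Lagrange multiplier with the message from the opposite parent, as was done in two dimensions in [6]. Since $\Phi$ is stationary at $b^*$ for fixed supports, there are multipliers $\lambda_{\mu\nu}(\underline x_\nu)$ such that, on the support of $b^*_\alpha$,

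$$c_\alpha\big(\ln b^*_\alpha+\beta H_\alpha\big)=\sum_{\alpha\to\nu}\lambda_{\alpha\nu}-\sum_{\mu\to\alpha}\lambda_{\mu\alpha}+\text{const}. \tag{9}$$

Set $M_{\mu\nu}\propto\exp(c_\mu\lambda_{\mu\nu})$ on the support of $b^*_\nu$, and $M_{\mu\nu}=0$ elsewhere. By (9) and the second locking condition, (5) gives $\tilde\omega_\alpha=b^*_\alpha$ for all configurations. Equation (6) then holds wherever the removed factor $M_{\mu\nu}$ is non-zero.

Where that factor is zero, $\mu$ is a cube and $\underline x_\nu$ is forbidden, so the left-hand side of (6) vanishes. Every term on the right contains another forbidden surface and vanishes too. We have obtained the following criterion.

**Criterion.** *If locked beliefs are a strict local maximum of $\Phi$ among beliefs with the same supports, then they form a state, and they are the weights of a regular SGBP solution.*

## 4. Exponentially many states

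### 4.1. Rod codes

A *rod code* is a set $W$ of $q^2$ configurations of the whole lattice, called words, such that on every rod each of the $q^2$ possible configurations occurs in exactly one word.

The marginals of a strictly positive distribution on $W$ are locked. The first condition is clear. For the second, take a configuration of a cube that is allowed on at least four surfaces. Each of these surfaces selects a word, and two surfaces with a common rod select the same word. Any four surfaces of a cube are connected through common rods and cover all eight blocks. So the cube configuration is the restriction of one word, and it is allowed.

Conversely, consider beliefs supported on the restrictions of $W$. Each cube, surface and rod belief defines a distribution on $W$, and consistency makes all of these equal to one distribution $\pi$. The counting numbers of these regions add up to $V-3V+3V=V$. For a random word $w$ with law $\pi$, we therefore have

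$$\Phi=V S(\pi)-\sum_vS(b_v)-\beta\langle H\rangle_\pi=\sum_vS(w\,|\,\underline x_v)-\beta\langle H\rangle_\pi . \tag{10}$$

This is a concave function of $\pi$.

Every maximizer of (10) has full support. Label the words by their values on the two blocks of a fixed rod. Any label can be reached from any other by changing one block at a time. If the support were not full, some word $w_0$ outside it would thus agree on a block $v$ with a word inside it. Replace $\pi$ by $(1-t)\pi+t\delta_{w_0}$. Then $S(w|\underline x_v)$ increases by $t\ln(1/t)+O(t)$, while by concavity the other terms decrease by at most $O(t)$. This contradicts maximality.

The maximizer is also unique. At a positive $\pi$, the second derivative of (10) along $\delta\pi=\pi\psi$, with $\langle\psi\rangle=0$, is $-\sum_v\langle\mathrm{Var}(\psi|\underline x_v)\rangle$. It vanishes only if $\psi$ is a function of each block separately. Applied to the two blocks of a rod, this forces $\psi=0$. By the criterion of section 3, each rod code carries a state.

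To count rod codes, let $X$ and $Y$ run over the $q$ block configurations and put

$$\underline x_v=g_v(X)\quad(v\text{ even}),\qquad \underline x_v=g_{v,X}(Y)\quad(v\text{ odd}), \tag{11}$$

where all $g_v$ and $g_{v,X}$ are permutations. Every rod determines first $X$ and then $Y$, so (11) is a rod code. Fix the permutations on the two blocks of one rod to be the identity. The remaining $(q+1)(V/2-1)$ permutations can be read off from the supports of the cube beliefs, by moving from cube to cube. Different choices therefore give different states.

**Result 1.** *For arbitrary couplings and fields and every finite $\beta\ge0$, the number of states on $R^n_{3D}$ is at least*

$$(q!)^{(q+1)(V/2-1)},\qquad q=2^{n^3/8},\quad V=8N/n^3. \tag{12}$$

*Each state counted here is a regular SGBP solution. For $n=2$ the bound is $2^{3N/2-3}$.*

For large $N$, the logarithm of (12) per spin is $\frac32\ln2$ at $n=2$ and about $1.9\times10^4$ at $n=4$. All these beliefs are marginals of true distributions on the lattice. They would survive even if global consistency were imposed.

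### 4.2. Product codes

We call (11) a *product code* if $g_{v,X}$ does not depend on $X$. Its free energy follows from the standard variational form of the transfer matrix method, which we now recall.

Let $T(X,Y)$ be a positive matrix with largest singular value $\Lambda(T)$ and positive unit singular vectors $u$ and $u'$. The distribution $p_T=u(X)T(X,Y)u'(Y)/\Lambda$ satisfies $p_T(Y|X)\,p_T(X|Y)=T^2/\Lambda^2$. Applying Gibbs' inequality to the two conditional laws of an arbitrary distribution $p$ gives

$$\tfrac12\big[S(Y|X)+S(X|Y)\big]+\langle\ln T\rangle_p\ \le\ \ln\Lambda(T). \tag{13}$$

Equality requires both conditional laws to be those of $p_T$, and so it holds only for $p=p_T$.

For a product code, (10) is $V$ times the left-hand side of (13), where $T(X,Y)=e^{-\beta H/V}$ is evaluated on the word $(X,Y)$. The state therefore has $\Phi=V\ln\Lambda(T)$.

Take $n=2$ and zero field. Each spin configuration $\underline\sigma$ defines a product code, with $x_i=\sigma_iX$ on even sites and $x_i=\sigma_iY$ on odd sites. Each such code comes from four configurations. The energy of a word is $XY\,H(\underline\sigma)$, so

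$$\Phi(\underline\sigma)=N\ln\Big[2\cosh\frac{\beta H(\underline\sigma)}N\Big]. \tag{14}$$

Thus every spin configuration is recorded in a state, at every temperature. If $|J_{ij}|\le1$, then $|H|\le3N$, and (14) gives

$$\sum_{\text{states}}e^{-\beta F_K}\ \ge\ \tfrac14\,(1+e^{-6\beta})^N\,Z. \tag{15}$$

An unrestricted sum over states exceeds the partition function by an exponential factor.

### 4.3. Instability under iteration

Consider the parallel iteration $m\leftarrow(1-\theta)m+\theta\hat m$ with $0<\theta\le1$, where $\hat m$ is the normalized message computed from (6). We linearize it at the state of a product code, keeping the supports fixed. This subspace of perturbations is invariant.

Regard each $\delta\ln m_{\mu\to\nu}$ as a function of the word $(X,Y)$, modulo sums of a function of $X$ and a function of $Y$. The messages sent to blocks then drop out. Let $A$ be the average of $\delta\ln m$ over the cube-to-surface edges, and $B$ the average over the surface-to-rod edges. By (5), the averages of $\delta\ln\tilde\omega$ over cubes, surfaces and rods are $6A$, $2A+4B$ and $4B$.

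On these two types of edges $\underline x_\nu$ determines the word, so $\hat m_{\mu\to\nu}/m_{\mu\to\nu}\propto\tilde\omega_\mu/\tilde\omega_\nu$. Consequently

$$A\leftarrow A+\theta(4A-4B),\qquad B\leftarrow B+2\theta A. \tag{16}$$

The initial values of $A$ and $B$ are arbitrary, so the Jacobian has the eigenvalues $1+\theta(2\pm2\mathrm i)$. Their modulus exceeds one. Product code states are thus linearly unstable under parallel SGBP for every amount of damping, although they are minima of the free energy.

### 4.4. Positive solutions at infinite temperature

Forbidding zero probabilities does not make the solution of (6) unique. Take $n=2$, $\beta=0$ and any configuration $\underline\sigma$. Let all messages to rods and blocks be uniform. For a surface with diagonals $\{i,j\}$ and $\{i',j'\}$, put

$$m_{C\to s}\propto(1+t\,\sigma_i\sigma_jx_ix_j)(1+t\,\sigma_{i'}\sigma_{j'}x_{i'}x_{j'}). \tag{17}$$

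The equations for the uniform messages hold, because passing from a surface to a rod sums over one end of each diagonal. In a cube, the twelve diagonals form two disjoint tetrahedra. The high-temperature expansion on a tetrahedron with one edge removed reduces the remaining equation to

$$t=\frac{2t^2+2t^3}{1+2t^3+t^4},\qquad\text{that is,}\qquad t\,(t^2-1)(t^2+2t-1)=0 . \tag{18}$$

The root $t=\sqrt2-1$ gives $2^{N-2}$ distinct families of strictly positive beliefs that solve the SGBP equations. We do not claim that these are minima.

## 5. Applications to the Ising and the Edwards-Anderson model

### 5.1. Exact minimum for the Ising model with $n=2$

We first derive an entropy inequality that holds for all $n$. In a cube $C$, choose two opposite surfaces $s'$ and $s''$, and a third surface $s$. Put $r'=s\cap s'$ and $r''=s\cap s''$. The function

$$\frac{b_s\,b_{s'}\,b_{s''}}{b_{r'}\,b_{r''}} \tag{19}$$

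is a probability distribution on $C$. The relative entropy of $b_C$ with respect to it is non-negative, which means

$$S(b_C)-S(b_s)\le\big[S(b_{s'})-S(b_{r'})\big]+\big[S(b_{s''})-S(b_{r''})\big]. \tag{20}$$

Averaging over the twelve choices gives $\bar S_3-\bar S_2\le2(\bar S_2-\bar S_1)$. By (4),

$$\sum_\alpha c_\alpha S(b_\alpha)\le\sum_C(\bar S_1-\bar S_0)=\frac16\sum_{r=\{v,v'\}}\big[S(\underline x_v|\underline x_{v'})+S(\underline x_{v'}|\underline x_v)\big]. \tag{21}$$

The right-hand side has the form of the tree-reweighted entropy of [14], with edge weight $1/3$.

Now let $n=2$, $J_{ij}=J$ and $h_i=h$, and define

$$T(x,y)=\exp\big[3\beta Jxy+\tfrac12\beta h(x+y)\big].$$

Then $-\beta H=\frac13\sum_{(i,j)}\ln T(x_i,x_j)$. Combining (21) with (13) on each of the $3N$ rods gives $\Phi\le N\ln\Lambda(T)$ on all of $\mathcal P$. By section 4.2, this value is attained by the product code with $x_i=X$ on all even sites and $x_i=Y$ on all odd sites.

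Suppose that strictly positive beliefs also attain it. Then (20) is an equality for every choice, so $b_C$ equals (19) for every choice. Given two corners $i$ and $j$, take $s'\ni i$ and $s''\ni j$, and take $s$ not containing $i$. No factor of (19) depends on both $x_i$ and $x_j$. Since this holds for every pair, $\ln b_C$ is a sum of one-spin terms, and each rod belief is a product. But equality in (13) requires each rod belief to be $p_T$, which is not a product when $\beta J\ne0$.

**Result 2.** *For $n=2$, uniform coupling $J$, uniform field $h$ and every $\beta>0$,*

$$\min_{\mathcal P}F_K=-\frac N\beta\ln\Big[e^{3\beta J}\cosh\beta h+\sqrt{e^{6\beta J}\sinh^2\beta h+e^{-6\beta J}}\Big]. \tag{22}$$

*The minimum is attained by a regular SGBP solution. If $J\ne0$, it is not attained by any strictly positive beliefs.*

Expression (22) is the free energy of the Ising chain with coupling $3J$, and it is analytic in $\beta>0$ and $h$. At $h=0$ it reduces to (1). The transition at $\beta J\approx0.2183$ therefore takes place between solutions that are never global minima. The discrepancy appears at the first non-trivial order: (1) gives $\Phi/N=\ln2+\frac92(\beta J)^2+\cdots$, whereas the true coefficient is $\frac32$.

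### 5.2. The Ising model with large cubes

Let $J=1$, $h=0$ and $0<\beta<\infty$, with $\beta$ different from the true critical value $\beta_c$. Constants in this subsection depend only on $\beta$.

For the upper bound, (21) shows that the Kikuchi entropy is at most $\sum_vS(b_v)$. There are $3Vk^2$ bonds between blocks. Hence $\Phi\le\sum_v\ln Z_v+3\beta Vk^2$, where $Z_v$ is the partition function of an isolated block. Jensen's inequality and spin-flip symmetry give $\prod_vZ_v\le Z$. Therefore

$$\max\Phi\le\ln Z+6\beta N/n. \tag{23}$$

For the lower bound we use a random code. Let $\rho$ be the infinite-volume plus state, with entropy $s_\rho$ and energy $e_\rho$ per site. The variational principle [15] gives $\ln Z=N(s_\rho-\beta e_\rho)+o(N)$. We use two further known facts. Ferromagnetic Ising measures with arbitrary fields satisfy the FKG inequality, so increasing functions are positively correlated [16]. For $\beta\neq\beta_c$, the susceptibility $\chi=\sum_j\mathrm{Cov}_\rho(x_0,x_j)$ is finite, by [17] for $\beta<\beta_c$ and by [18] for $\beta>\beta_c$.

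Let $a_0$ and $a_1$ be the entropies of a block and of a rod under $\rho$. The function $\iota=-\ln\rho(\underline x_r)$ has mean $a_1$ and changes by at most $12\beta$ under one spin flip. Both functions $6\beta\sum_{i\in r}x_i\pm\iota$ are therefore increasing. As in [19], the positivity of their covariance gives

$$\mathrm{Var}(\iota)\le36\beta^2\,\mathrm{Var}\Big(\sum_{i\in r}x_i\Big)\le72\beta^2\chi k^3. \tag{24}$$

Draw $K=\lceil e^{a_1}\rceil$ independent samples of $\rho$ in a box of side $L$, and regard them as configurations of the periodic lattice. Let $b$ consist of the marginals of their empirical distribution.

Consider a cube that does not cross the boundary of the box, and a rod $r$ in it. Given one sample, the expected fraction of samples that agree with it on $r$ is at most $1/K+\rho(\underline x_r)$. By Jensen's inequality and (24),

$$\mathbb E\,S(b_r)\ge\mathbb E\min(\ln K,\iota)-\ln2\ge a_1-O(k^{3/2}).$$

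Moreover $\bar S_3\ge\bar S_1$ and $\bar S_2\le\ln K\le a_1+\ln2$, and concavity of the entropy gives $\mathbb E\bar S_0\le a_0$. The mean contribution of this cube to (4) is thus at least $a_1-a_0-O(k^{3/2})$.

The cubes that cross the boundary contribute $o(N)$ as $L\to\infty$ at fixed $k$. The mean energy is $Ne_\rho+o(N)$. Hence

$$\max\Phi-\ln Z\ \ge\ V\big[a_1-a_0-k^3s_\rho-O(k^{3/2})\big]-o(N). \tag{25}$$

It remains to bound the bracket. The quantity $k^3s_\rho$ is the entropy of a block $v$ conditioned on all lexicographically earlier blocks. Keeping only two earlier neighbours $v'$ and $v''$, we obtain

$$k^3s_\rho\le a_1-a_0-I(\underline x_v;\underline x_{v''}|\underline x_{v'}), \tag{26}$$

where $I$ is conditional mutual information. List the bonds between $v$ and $v''$ as $(i_l,j_l)$ for $l=1,\dots,k^2$, with $i_l\in v$. By the chain rule,

$$I(\underline x_v;\underline x_{v''}|\underline x_{v'})\ge\sum_lI\big(x_{i_l};x_{j_l}\,\big|\,\underline x_{v'},x_{j_1},\dots,x_{j_{l-1}}\big).$$

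Condition on any values of finitely many other spins. The law $p$ of two neighbouring spins then has all entries at least $e^{-24\beta}/4$. It also satisfies $p_{++}p_{--}\ge e^{4\beta}p_{+-}p_{-+}$, by the FKG inequality for the system with their bond removed. These conditions define a compact set that contains no product law. Each term of the sum is therefore bounded below by a positive constant, and the bracket in (25) is at least a positive multiple of $k^2$ for large $k$.

**Result 3.** *For the zero-field ferromagnet with $J=1$, $0<\beta<\infty$ and $\beta\ne\beta_c$, there are $c>0$ and $n_0$, depending on $\beta$, such that*

$$\frac cn\ \le\ \frac{F-\min_{\mathcal P}F_K}{N}\ \le\ \frac6n \tag{27}$$

*for every even $n\ge n_0$ and all sufficiently large admissible $L$.*

An error $O(1/n)$ is also obtained by simply cutting the lattice into independent blocks. Global minimization on $R^n_{3D}$ does not improve this order.

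### 5.3. The Edwards-Anderson model

Let $n=2$ and $h_i=0$, and let the $J_{ij}=\pm1$ be independent and uniform. Here we lock only one sublattice.

Choose signs $\sigma_j$ on the even sites, and for each odd site put $\varphi_i=\sum_jJ_{ij}\sigma_j$, summed over its six neighbours. Let $X$ be a uniform sign and set $x_j=\sigma_jX$ on the even sites. Given $X$, let the odd spins be independent with weights $\exp(\beta\varphi_iXx_i/2)$. Call the resulting beliefs $b^*$.

These beliefs are locked. The rod beliefs are positive. A cube configuration is forbidden when $\sigma_jx_j$ is not constant on its four even corners. At least three of the six pairs of even corners then disagree, and each pair is a diagonal of a different surface.

Consider any beliefs with the same supports. In one cube, write $Y_1,\dots,Y_4$ for the odd spins. Each surface contains $X$ and a pair $Y_a,Y_{a'}$, and each $Y_a$ lies in three rods. Collecting terms gives

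$$\bar S_3-3\bar S_2+3\bar S_1-\bar S_0=\frac18\sum_a\big[S(Y_a|X)+S(X|Y_a)\big]-\frac14\sum_aD_a, \tag{28}$$

where

$$D_a=\sum_{a'\ne a}S(Y_{a'}|X,Y_a)-S\big(\{Y_{a'}\}_{a'\ne a}\,\big|\,X,Y_a\big)\ge0 .$$

If $D_a=0$, the logarithm of the law of the $Y$'s given $X$ contains only one-spin terms and pair terms involving $Y_a$. So all four $D_a$ vanish exactly when the $Y$'s are independent given $X$.

Each odd site lies in eight cubes, and $-H=\sum_{i\text{ odd}}\varphi_iXx_i$ on the support. We sum (28) over the cubes and apply (13) at each odd site with $T=\exp(\beta\varphi_iXx_i/2)$. It follows that $b^*$ is the unique maximizer with these supports. By section 3 it is a state, with

$$\Phi(b^*)=2\sum_{i\text{ odd}}\ln\big[2\cosh(\beta\varphi_i/2)\big]\ \ge\ N\ln2+\frac{\beta^2}4\Big(1-\frac32\beta^2\Big)\sum_{i\text{ odd}}\varphi_i^2 . \tag{29}$$

The inequality uses $\ln\cosh y\ge y^2/2-y^4/12$ and $|\varphi_i|\le6$.

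We now choose the signs greedily to make $\sum_i\varphi_i^2$ large. Visit the even sites in lexicographic order, and let $P_i$ be the part of $\varphi_i$ accumulated so far. At site $j$, reveal its six couplings and set $\sigma_j=\mathrm{sgn}\sum_iJ_{ij}P_i$, breaking ties with a fair coin. This increases $\sum_iP_i^2$ by

$$6+2\Big|\sum_iJ_{ij}P_i\Big|. \tag{30}$$

We compare the $|P_i|$ with independent random walks. In one step, $|P_i|$ becomes $\big||P_i|+\xi_i\big|$, where $\xi_i$ is $\sigma_jJ_{ij}$ times the sign of $P_i$ (taken as $+1$ when $P_i=0$). Given the past, the vector $\xi\in\{\pm1\}^6$ has probability

$$2^{-6}\Big[1+\mathrm{sgn}\sum_i\xi_i|P_i|\Big],$$

with $\mathrm{sgn}\,0=0$ in this formula. This is an increasing function of $\xi$. By the FKG inequality for product measures, $\xi$ stochastically dominates a uniform vector. Strassen's theorem [20] then provides a uniform vector $\xi'\le\xi$ that is independent of the past.

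Define $P_i'$ by starting at $0$ and updating $P'_i\leftarrow|P'_i+\xi'_i|$. The $P_i'$ are independent, and each is distributed as the absolute value of a simple random walk. Since $|P_i|$ and $P'_i$ always have the same parity, induction gives $|P_i|\ge P_i'$ at all times.

Away from the boundary of the coordinate box, the six neighbours of $j$ have made $0,1,2,3,4$ and $5$ steps when $j$ is visited. This is $15$ steps in total. The average of (30) over the new couplings is even and convex in each $P_i$, so it is non-decreasing in each $|P_i|$. The expectation of $|\sum_iJ_{ij}P_i|$ is therefore at least the mean absolute value of a sum of $15$ independent signs, namely $15\binom{14}{7}/2^{14}=6435/2048$. Thus

$$\mathbb E\max_{\underline\sigma}\sum_{i\text{ odd}}\varphi_i^2\ \ge\ 12.284\,\frac N2-O(L^2). \tag{31}$$

Changing one coupling changes this maximum by at most $20$. By the bounded differences inequality [21], the maximum exceeds $12.27\,N/2$ with probability tending to one.

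Flipping one $\sigma_j$ changes the sum by at most $120$. Starting from a maximizer, flip any subset of a fixed set of $\lfloor N/20000\rfloor$ even sites. The resulting states are distinct, and all of them have $\sum_i\varphi_i^2\ge12.25\,N/2$. For $\beta\le0.1$, equation (29) gives

$$\Phi\ge N(\ln2+1.508\,\beta^2).$$

On the other hand, $\mathbb EZ=2^N(\cosh\beta)^{3N}\le2^Ne^{1.5\beta^2N}$. By Markov's inequality, $\ln Z\le N(\ln2+1.503\,\beta^2)$ with probability tending to one. Subtracting the two bounds gives our last result.

**Result 4.** *For the zero-field $\pm1$ EA model with $n=2$ and fixed $0<\beta\le0.1$, with probability tending to one as $L\to\infty$, there are at least $2^{\lfloor N/20000\rfloor}$ states with*

$$F_K\le F-\beta N/200. \tag{32}$$

*All of them are regular SGBP solutions.*

## 6. Conclusion

We have shown that the Kikuchi free energy on $R^n_{3D}$ has exponentially many strict local minima for any couplings and at any temperature. The cause is geometric. A forbidden cube configuration is seen by at least three surfaces, each shared between two cubes, so the negative surface entropies outweigh the positive cube entropy. For the uniform Ising model with $n=2$, the global minimum is of this kind and equals the free energy of a chain with tripled coupling.

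These results do not contradict the accuracy of the solutions computed in [1, 4]. They show that those solutions cannot be selected by global minimization. For the Ising model, parallel SGBP iteration is linearly unstable at the product code that minimizes its own free energy. A theory of ergodicity breaking on this region graph will likewise need a rule that excludes spurious solutions, since otherwise (15) applies even at high temperature.

Several points remain open. We have not estimated the barriers around the states, and the neighbourhood in (8) may shrink with $N$. Instability was proved only for product codes under parallel updates. We also do not know how many strictly positive minima exist, or whether stability under iteration is a sufficient selection rule in the spin glass phase.

## References

[1] Kikuchi R 1951 *Phys. Rev.* **81** 988

[2] Pelizzola A 2005 *J. Phys. A* **38** R309

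[3] Yedidia J S, Freeman W T and Weiss Y 2005 *IEEE Trans. Inf. Theory* **51** 2282

[4] Wang C and Zhou H-J 2013 Simplifying generalized belief propagation on redundant region graphs, arXiv:1304.5112

[5] Monasson R 1995 *Phys. Rev. Lett.* **75** 2847

[6] Del Ferraro G, Wang C, Zhou H-J and Aurell E 2015 On one-step replica symmetry breaking in the Edwards-Anderson spin glass model, arXiv:1507.00574

[7] Lage-Castellanos A, Mulet R and Ricci-Tersenghi F 2014 Message passing and Monte Carlo algorithms: connecting fixed points with metastable states, arXiv:1406.5373

[8] Kappen H J and Wiegerinck W 2002 *Advances in Neural Information Processing Systems* **14** 415

[9] Schlijper A G 1983 *Phys. Rev. B* **27** 6841

[10] Pretti M 2004 On the convergence of Kikuchi's natural iteration method, arXiv:cond-mat/0404654

[11] Votyakov E V 2026 A universal cluster variation solver in the Hadamard basis, arXiv:2612.15298

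[12] Votyakov E V 2026 Closed-form ring cluster variation method on planar lattices and its extension to rings of two kinds and to three dimensions, arXiv:2612.06364

[13] Tanner R M 1981 *IEEE Trans. Inf. Theory* **27** 533

[14] Wainwright M J, Jaakkola T S and Willsky A S 2005 *IEEE Trans. Inf. Theory* **51** 2313

[15] Georgii H-O 1988 *Gibbs Measures and Phase Transitions* (Berlin: de Gruyter) chapter 15

[16] Fortuin C M, Kasteleyn P W and Ginibre J 1971 *Commun. Math. Phys.* **22** 89

[17] Aizenman M, Barsky D J and Fernández R 1987 *J. Stat. Phys.* **47** 343

[18] Duminil-Copin H, Goswami S and Raoufi A 2020 *Commun. Math. Phys.* **374** 891

[19] Newman C M 1980 *Commun. Math. Phys.* **74** 119

[20] Strassen V 1965 *Ann. Math. Statist.* **36** 423

[21] McDiarmid C 1989 On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge: Cambridge University Press) p 148
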